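# General sum games with joint chance constraints: the exact probability threshold for normal rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$-player games in which each player faces a joint chance constraint with a normally distributed matrix. We assume that covariances within a row are non-negative, and that each mean is at least $\rho\ge0$ times the corresponding standard deviation. In logarithmic variables, the strategy sets are assumed to be compact and convex, and the payoffs continuous and quasi-concave in the player's own strategy. For independent rows, we find an explicit number $\alpha^*(\rho)$ such that all feasible games of this class have a Nash equilibrium at probability level $\alpha\in(0,1)$ if and only if $\alpha\ge\alpha^*(\rho)$. It satisfies $\alpha^*(0)\approx0.639$, $\alpha^*(1)\approx0.319$ and $\alpha^*(\rho)\le e^{-\rho^2/4}$, whereas the theorem of Peng, Singh and Lisser requires a level of about $0.841$. For $\rho>0$ and a class of dependent rows, we show that $\alpha\ge e^{-\rho^2/8}$ is sufficient.

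**Keywords:** Chance-constrained game, Multivariate normal distribution, Nash equilibrium, Hidden convexity

## 1. Introduction

Nash [11] proved that finite games have equilibria in mixed strategies. For continuous strategy sets, the standard existence argument is based on Kakutani's theorem [8] and needs convex sets of feasible strategies. When feasibility is defined by a joint chance constraint [16], convexity depends on the probability level. It is therefore natural to ask at which levels an equilibrium is guaranteed.

For independent normal rows, Henrion and Strugarek [7] proved convexity above a level which tends to one as the means grow. Related results for elliptical distributions are given in [18]. Peng, Singh and Lisser [14] used [7] to obtain Nash equilibria. They then combined the risk allocation of [3] with the logarithmic transformation of [9]. Their main theorem [14, Theorem 3.14] gives an equilibrium at all levels from $F(1)\approx0.841$ upwards, where $F$ is the standard normal distribution function. It assumes independent rows, non-negative means and covariances, continuous payoffs that are concave and non-increasing in the player's own strategy, and compact convex strategy sets with convex logarithmic image.

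This work has been extended to mixture distributions [15], to elliptical rows linked by an Archimedean copula [12], and to distributionally robust constraints [13]. As far as we know, the optimal level in the theorem of [14] has not been determined, and no version of it reaches levels below $1/2$. At such levels the standard deviation enters the deterministic equivalent with a negative sign, and even one constraint generally defines a non-convex set [6].

In this paper, we determine the optimal level as a function of a lower bound $\rho\ge0$ on the ratios of means to standard deviations. The choice $\rho=0$ is always allowed under the hypotheses of [14], so we add no hypothesis. The optimal level is

$$
\alpha^*(\rho)=\max\Big\{F(\tau)^2,\;F\big(-\rho/\sqrt2\big)\Big\},\tag{1.1}
$$

where $\tau=\tau(\rho)>-\rho$ solves $(\tau+\rho)\big(\tau+F'(\tau)/F(\tau)\big)=1$. It does not depend on the numbers of players, variables or constraints. At every smaller positive level, there is a two-player game which meets all the other hypotheses of [14] and has no equilibrium.

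For $\rho>0$ we also obtain a sufficient level $\hat\alpha(\rho)$ for dependent rows, provided that every linear combination of the rows has non-negative covariances. We do not claim that this second level is optimal. Approximate values are as follows.

| $\rho$ | 0 | 0.5 | 1 | 2 | 3 | 5 |
|---|---|---|---|---|---|---|
| Level in [14] | 0.841 | 0.841 | 0.841 | 0.841 | 0.841 | 0.841 |
| $\alpha^*(\rho)$, independent rows | 0.639 | 0.475 | 0.319 | 0.103 | 0.021 | 0.00022 |
| $\hat\alpha(\rho)$, dependent rows | – | 0.866 | 0.698 | 0.381 | 0.166 | 0.016 |

The logarithmic variables and the fixed point argument are taken from [9,14]. The main new step is Lemma 3.4. It shows that, in these variables, the curvature of the mean compensates for a negative multiple of the standard deviation, down to the quantile $-\rho/\sqrt2$. Our treatment of a sum with one non-convex term follows the classical theory of additively decomposed quasi-convex functions [5]. For dependent rows, we use the method by which Cordero-Erausquin, Fradelizi and Maurey [4] proved the Gaussian (B)-theorem. Versions of that theorem for centered or optimally translated sets appear in [1,10].

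Section 2 describes the game. Section 3 proves that (1.1) is the exact threshold for independent rows. Section 4 deals with dependent rows. Three auxiliary lemmas are proved in the Appendix.

## 2. The model

Let $I=\{1,\dots,n\}$ be the set of players. Player $i$ selects $x^i$ from a set $X^i\subset\mathbb R^{m_i}_{++}$ and receives $u_i(x^i,x^{-i})$, where $x^{-i}$ lists the strategies of the other players. Let $A^i$ be a random $K_i\times m_i$ matrix, let $b^i\in\mathbb R^{K_i}$, and let $\alpha_i\in(0,1)$. The feasible strategies of player $i$ form the set

$$
S^i_{\alpha_i}=\big\{x^i\in X^i \mid \mathbb P\{A^ix^i\le b^i\}\ge\alpha_i\big\}.
$$

A Nash equilibrium is a profile $x^*\in\prod_iS^i_{\alpha_i}$ such that

$$
u_i(x^{i*},x^{-i*})\ge u_i(x^i,x^{-i*})\qquad\forall\,x^i\in S^i_{\alpha_i},\ i\in I.
$$

Exponentials and logarithms of vectors are taken componentwise, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1$ is a vector of ones.

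**Assumption 2.1.** For each $i\in I$:

1. The set $X^i$ is compact, $Y^i=\log X^i$ is convex, and $S^i_{\alpha_i}$ is non-empty.
2. The function $u_i$ is continuous, and $y\mapsto u_i(e^y,x^{-i})$ is quasi-concave on $Y^i$ for every $x^{-i}$.

The first condition is a standing assumption for Theorem 3.14 of [14]. The second holds for the payoffs of that theorem, because a concave non-increasing function of $e^y$ is concave in $y$.

**Assumption 2.2.** For each $i\in I$, the entries of $A^i$ are jointly normal with a positive definite covariance matrix. The $k$th row has mean $\mu^i_k$ and a covariance matrix $\Sigma^i_k$ with non-negative entries. The number $\rho_i\ge0$ satisfies

$$
\mu^i_{kj}\ge\rho_i\sqrt{(\Sigma^i_k)_{jj}}\qquad\text{for all }k,j.\tag{2.1}
$$

For independent rows and $\rho_i=0$, this is exactly the distributional hypothesis of [14, Theorem 3.14]. We have excluded $\alpha_i=1$ because no strategy is feasible at that level.

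## 3. Existence of Nash equilibrium

The lemmas concern one player, so we omit the index $i$ in them. Put

$$
p(x)=\mathbb P\{Ax\le b\},\qquad T_\alpha=\{y\in\mathbb R^m\mid p(e^y)\ge\alpha\}.
$$

Our goal is to prove that $T_\alpha$ is convex. Define

$$
\lambda(t)=\frac{F'(t)}{F(t)},\qquad a(t)=t+\lambda(t),\qquad V(t)=1-\lambda(t)a(t).
$$

Then $\lambda'=-\lambda a$, $a'=V$ and $V'=\lambda(a^2-V)$. Sampford's inequalities [17] state that $0<\lambda a<1$ and $a(a+\lambda)>1$ on $\mathbb R$. Equivalently,

$$
a>0,\qquad 0<V<a^2.\tag{3.1}
$$

Hence $\lambda$ is decreasing, while $a$ and $V$ are increasing. In particular, $(t+\rho)a(t)$ increases from $0$ to $\infty$ on $(-\rho,\infty)$, so $\tau$ in (1.1) is well defined.

We also have

$$
\alpha^*(\rho)>F(-\rho).\tag{3.2}
$$

This is clear for $\rho>0$. For $\rho=0$, the bound $\lambda(0.6)<\lambda(0)<0.8$ gives $\tau>0.6$, and $F(0.6)^2>0.72^2>1/2$.

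The next two lemmas are proved in the Appendix.

**Lemma 3.1.** *The function $V/a^2$ is non-increasing on $\mathbb R$.*

**Lemma 3.2.** *Let $H\in C^2(\mathbb R^N)$, $\zeta\in\mathbb R$ and $v\in\mathbb R^N$. Suppose that $v^T\nabla H<0$ everywhere, and that each line parallel to $v$ meets $\{H=\zeta\}$. If $d^T\nabla^2H(s)d\ge0$ whenever $H(s)=\zeta$ and $d^T\nabla H(s)=0$, then $\{H\le\zeta\}$ is convex.*

We first study one row. The following inequality compares the curvatures of its mean and its standard deviation.

**Lemma 3.3.** *Let $v_1,\dots,v_m$ be non-zero vectors with $v_j^Tv_l\ge0$ for all $j,l$, such that $v=\sum_jv_j$ has norm one. For $d\in\mathbb R^m$, put $\pi_j=v_j^Tv$, $w=\sum_jd_jv_j$ and $\bar d=\sum_j\pi_jd_j$. Then*

$$
\sum_j\big(\sqrt2\,\|v_j\|-\pi_j\big)d_j^2\ \ge\ \|w\|^2-(2-\sqrt2)\,\bar d^{\,2}.\tag{3.3}
$$

**Proof.** The numbers $\pi_j$ are positive and sum to one. Let $\mathbb E$ denote the average over $j$ with these weights. Write $w=\bar d\,v+\beta v^\perp$, where $v^\perp$ is a unit vector orthogonal to $v$ (enlarge the space if necessary). Put $\eta_j=v_j^Tv^\perp/\pi_j$. Then

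$$
\mathbb E\eta=0,\qquad \mathbb E[\eta d]=\beta,\qquad \|v_j\|\ge\pi_j\sqrt{1+\eta_j^2}.
$$

Since the inner products are non-negative,

$$
\Big\|\sum_j\eta_jv_j\Big\|^2\le\sum_{j,l}\frac{\eta_j^2+\eta_l^2}{2}\,v_j^Tv_l=\mathbb E\eta^2 .
$$

Thus $\mathbb E\eta^2=(\sum_j\eta_jv_j)^Tv^\perp\le(\mathbb E\eta^2)^{1/2}$, which gives $\mathbb E\eta^2\le1$.

Set $h_j=\sqrt{(1+\eta_j^2)/2}$, $\kappa=\sqrt2-1$ and $\gamma=\kappa\bar d$. Then $h\ge1/\sqrt2$ and $\mathbb Eh^2\le1$. The left side of (3.3) is at least $\mathbb E[(2h-1)d^2]$, and the right side equals

$$
J:=\beta^2+\gamma^2/\kappa=\mathbb E[d(\beta\eta+\gamma)].
$$

We claim that, at every index $j$,

$$
(\beta\eta+\gamma)^2\le(2h-1)\big(\beta^2h^2+2\beta\gamma\eta+\gamma^2/\kappa\big).\tag{3.4}
$$

Because $\eta^2=2h^2-1$, the right side of (3.4) minus the left side is

$$
(2h+1)(h-1)^2\beta^2+4\eta(h-1)\beta\gamma+\frac{2h-\sqrt2}{\kappa}\,\gamma^2 .
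$$

This is a quadratic form in $((h-1)\beta,\gamma)$ with non-negative diagonal entries. Its determinant is

$$
\frac{(2h+1)(2h-\sqrt2)}{\kappa}-4\eta^2=\frac{(3-2\sqrt2)(2h-1)(2h-\sqrt2)}{\kappa}\ge0,
$$

which proves (3.4).

Dividing (3.4) by $2h-1$ and averaging gives $\mathbb E[(\beta\eta+\gamma)^2/(2h-1)]\le J$. By the Cauchy–Schwarz inequality, $J^2\le J\,\mathbb E[(2h-1)d^2]$. Hence $J\le\mathbb E[(2h-1)d^2]$. □

**Lemma 3.4.** *Let Assumption 2.2 hold, and put $\sigma_k(y)=\|\Sigma_k^{1/2}e^y\|$. Then*

$$
Q_k(y,s)=\mu_k^Te^y+(e^s-\rho)\,\sigma_k(y)
$$

*is jointly convex on the convex set $\{(y,s)\in\mathbb R^m\times\mathbb R\mid e^s-\rho\ge-\rho/\sqrt2\}$.*

**Proof.** Fix a point $(y,s)$ of this set, and let primes denote derivatives in a direction $(d,\delta)$. Multiplying $\mu_k$ and $\Sigma_k^{1/2}$ by the same positive constant, we may assume that $\sigma_k(y)=1$.

Let $v_j$ be $e^{y_j}$ times the $j$th column of $\Sigma_k^{1/2}$. Then $v_j^Tv_l=e^{y_j+y_l}(\Sigma_k)_{jl}\ge0$, so Lemma 3.3 applies. In its notation,

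$$
\sigma_k'=\bar d,\qquad \sigma_k''=\sum_j\pi_jd_j^2+\|w\|^2-\bar d^{\,2}\ \ge\ \bar d^{\,2}.
$$

By (2.1) and (3.3),

$$
(\mu_k^Te^y)''\ge\rho\sum_j\|v_j\|d_j^2\ge\rho\,\bar d^{\,2}+\frac{\rho}{\sqrt2}\big(\sigma_k''-\bar d^{\,2}\big).
$$

Therefore

$$
\begin{aligned}
Q_k''&=(\mu_k^Te^y)''+(e^s-\rho)\sigma_k''+2e^s\delta\bar d+e^s\delta^2\\
&\ge\Big(e^s-\rho+\frac{\rho}{\sqrt2}\Big)\big(\sigma_k''-\bar d^{\,2}\big)+e^s(\bar d+\delta)^2\ \ge\ 0. \qquad\square
\end{aligned}
$$

The rows are linked through the function

$$
f(s)=-\log F(e^s-\rho).
$$

This function is not convex on $\mathbb R$. At levels $\alpha\ge F(\tau)^2$, however, at most one row can lie in its concave part, and we show that the other rows make up for it.

**Lemma 3.5.** *If $\alpha^*(\rho)\le\alpha<1$, then $D_\alpha=\{s\in\mathbb R^K\mid\sum_kf(s_k)\le-\log\alpha\}$ is convex.*

**Proof.** The function $f$ is a decreasing diffeomorphism from $\mathbb R$ onto $(0,\bar z)$, where $\bar z=-\log F(-\rho)$. We use $z=f(s)$ as a variable. Then $r=e^s$ and $t=r-\rho$ are decreasing functions of $z$, with $dt/dz=-1/\lambda(t)$.

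Put $R(z)=r\lambda(t)$. Then $f'(s)=-R(z)$ and $f''(s)=R(z)R'(z)$, where

$$
R'(z)=ra(t)-1,\qquad R''(z)=-\frac{a(t)+rV(t)}{\lambda(t)}.\tag{3.5}
$$

The last fraction is positive and increasing in $t$. So $R'$ is decreasing and convex in $z$. Its only zero is $z_0=-\log F(\tau)$. We need two properties of $\Psi=R/R'$.

First, on $(0,z_0)$ we have $P:=ra(t)>1$ and

$$
\Psi'=1+\frac{P}{(P-1)^2}+\frac{V}{a^2}\cdot\frac{P^2}{(P-1)^2}.
$$

Since $P$ increases with $t$, Lemma 3.1 shows that $\Psi'$ is non-increasing in $t$, and hence non-decreasing in $z$. Also $\Psi'>0$ and $\Psi(0+)=0$. Thus $\Psi$ is positive, increasing and convex on $(0,z_0)$, and it is superadditive there.

Second, let $0<\delta<z_0$ and $z_0+\delta<\bar z$. Convexity of $R'$ gives $R'(z_0-\varepsilon)+R'(z_0+\varepsilon)\ge0$ for $0\le\varepsilon\le\delta$. Taking $\varepsilon=\delta$ gives $R'(z_0-\delta)\ge|R'(z_0+\delta)|$. Integrating over $\varepsilon$ gives $R(z_0-\delta)\le R(z_0+\delta)$. Consequently,

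$$
\Psi(z_0-\delta)\le|\Psi(z_0+\delta)|.\tag{3.6}
$$

We now apply Lemma 3.2 with $H(s)=\sum_kf(s_k)$, $v=\mathbf 1$ and $\zeta=-\log\alpha$. By (3.2) we have $0<\zeta<\bar z$, so each line parallel to $\mathbf 1$ meets $\{H=\zeta\}$. By (1.1) we have $\zeta\le2z_0$.

Let $H(s)=\zeta$ and $d^T\nabla H(s)=0$. Put $z_k=f(s_k)$ and $w_k=R(z_k)d_k$, so that $\sum_kw_k=0$. We must show that $\sum_kf''(s_k)d_k^2\ge0$. This is clear if $K=1$, or if all $z_k\le z_0$.

Otherwise, after relabeling, $z_1=z_0+\delta$ with $\delta>0$, and $0<\sum_{k\ge2}z_k\le z_0-\delta$. The Cauchy–Schwarz inequality and the two properties of $\Psi$ give

$$
\sum_{k\ge2}f''(s_k)d_k^2=\sum_{k\ge2}\frac{w_k^2}{\Psi(z_k)}
\ge\frac{w_1^2}{\sum_{k\ge2}\Psi(z_k)}
\ge\frac{w_1^2}{\Psi(z_0-\delta)}
\ge\frac{w_1^2}{|\Psi(z_1)|}.
$$

The last expression equals $-f''(s_1)d_1^2$. □

**Lemma 3.6.** *Let Assumption 2.2 hold, let the rows of $A$ be independent, and let $\alpha^*(\rho)\le\alpha<1$. Then*

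$$
T_\alpha=\big\{y\mid \exists\,s\in D_\alpha:\ Q_k(y,s_k)\le b_k,\ k=1,\dots,K\big\},\tag{3.7}
$$

*and this set is convex.*

**Proof.** By independence, $p(e^y)=\prod_kF(t_k)$ with $t_k=(b_k-\mu_k^Te^y)/\sigma_k(y)$. The inequality $Q_k(y,s_k)\le b_k$ means $e^{s_k}-\rho\le t_k$. So the right side of (3.7) is contained in $T_\alpha$. Conversely, if $y\in T_\alpha$, then $F(t_k)\ge\alpha>F(-\rho)$ for all $k$, and we can take $s_k=\log(t_k+\rho)$.

Every $s\in D_\alpha$ satisfies $F(e^{s_k}-\rho)\ge\alpha\ge F(-\rho/\sqrt2)$ for all $k$. By Lemmas 3.4 and 3.5, the pairs $(y,s)$ in (3.7) form a convex set. Its projection $T_\alpha$ is convex as well. □

**Theorem 3.7.** *Consider an $n$-player game such that*

1. *Assumptions 2.1 and 2.2 hold,*
2. *for each $i\in I$, the rows of $A^i$ are independent,*
3. *$\alpha_i\ge\alpha^*(\rho_i)$ for each $i\in I$.*

*Then the game has a Nash equilibrium.*

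**Proof.** The set $\widetilde S^i=\log S^i_{\alpha_i}=Y^i\cap T^i_{\alpha_i}$ is non-empty. It is convex by Lemma 3.6, and compact because the probability function is continuous on $\mathbb R^{m_i}_{++}$.

To $y\in\prod_i\widetilde S^i$ assign the set

$$
G(y)=\prod_{i\in I}\ \operatorname*{arg\,max}_{\bar y^i\in\widetilde S^i}\ u_i\big(e^{\bar y^i},e^{y^{-i}}\big).
$$

By continuity and compactness, $G$ has non-empty values and a closed graph. By quasi-concavity, its values are convex. Kakutani's theorem [8] gives a point $y^*\in G(y^*)$, and $e^{y^*}$ is a Nash equilibrium. □

The third hypothesis cannot be weakened for any value of $\rho$.

**Theorem 3.8.** *Let $\rho\ge0$ and $0<\alpha<\alpha^*(\rho)$. There is a two-player game with $\alpha_i=\alpha$, $\rho_i=\rho$, $m_i=2$ and $K_i\le2$ such that*

1. *Assumptions 2.1 and 2.2 hold, and the rows are independent,*
2. *each $X^i$ is convex, and each $u_i$ is linear and decreasing in $x^i$,*
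3. *there is no Nash equilibrium.*

**Proof.** We first construct a matrix $A$, a vector $b>0$ and a number $\delta>0$ such that

$$
p(x_1,x_2)=p(x_2,x_1),\qquad p(1,1)<\alpha\le p(e^\delta,e^{-\delta}).\tag{3.8}
$$

*Case 1: $\alpha<F(-\rho/\sqrt2)$.* Let $t=F^{-1}(\alpha)<0$, and choose $\rho'$ with $\max\{\rho,|t|\}<\rho'<\sqrt2\,|t|$. Take one row with two independent $\mathcal N(\rho',1)$ entries. Then $p(x)\ge\alpha$ if and only if

$$
q(x):=\rho'(x_1+x_2)-|t|\,\|x\|\le b.
$$

The function $q$ is positive on $\mathbb R^2_{++}$, and

$$
q(e^\delta,e^{-\delta})=q(1,1)+\big(\rho'-\sqrt2\,|t|\big)\delta^2+O(\delta^4).
$$

So (3.8) holds for small $\delta$ and $b=q(e^\delta,e^{-\delta})$.

*Case 2: $F(-\rho/\sqrt2)\le\alpha<F(\tau)^2$.* Then $t=F^{-1}(\sqrt\alpha)$ lies in $(-\rho,\tau)$. For $s=\log(t+\rho)$, formula (3.5) gives $f''(s)<0$. Fix $\delta>0$ such that

$$
f(s-\delta)+f(s+\delta)<2f(s)=-\log\alpha.
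$$

With independent $\mathcal N(\rho,1)$ variables $\xi_1,\dots,\xi_4$, take

$$
A=\begin{pmatrix}\xi_1&\varepsilon\xi_2\\ \varepsilon\xi_3&\xi_4\end{pmatrix},\qquad b=\beta\mathbf 1 .
$$

For $\varepsilon=0$ and $\beta=e^s$, we have $p(1,1)=\alpha<p(e^\delta,e^{-\delta})$. A small decrease of $\beta$ gives $p(1,1)<\alpha<p(e^\delta,e^{-\delta})$. These inequalities persist for small $\varepsilon>0$, and then Assumption 2.2 holds.

In either case, give both players this chance constraint and the strategy set

$$
X^1=X^2=\{x\in[e^{-\delta},e^\delta]^2\mid x_1x_2\ge1\}.
$$

This set is compact and convex, and its logarithmic image is a triangle. By (3.8), the feasible set is non-empty and invariant under exchanging the two coordinates. It contains no point $(r,r)$. Indeed, such a point would have $r\ge1$, and $p(r,r)=\mathbb P\{A\mathbf 1\le b/r\}\le p(1,1)<\alpha$.

Take payoffs of matching pennies type:

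$$
u_1=-\big(x^1_1x^2_1+x^1_2x^2_2\big),\qquad u_2=-\big(x^1_1x^2_2+x^1_2x^2_1\big).
$$

At every feasible profile, $\Delta=(x^1_1-x^1_2)(x^2_1-x^2_2)$ is non-zero. Exchanging the coordinates of $x^1$ changes $u_1$ by $\Delta$, and exchanging those of $x^2$ changes $u_2$ by $-\Delta$. Hence one of the players has a feasible and profitable deviation. □

**Remark 3.9.** For a standard normal variable $Z$ and $\lambda=\lambda(t)$, we have $\mathbb E[Z\mid Z\le t]=-\lambda$. Jensen's inequality gives $e^{\lambda^2}\le\mathbb E[e^{-\lambda Z}\mid Z\le t]\le e^{\lambda^2/2}/F(t)$, so

$$
F(t)\le e^{-\lambda(t)^2/2}.\tag{3.9}
$$

Sampford's second inequality gives $\tau+\rho=1/a(\tau)<\tau+2\lambda(\tau)$, that is, $\lambda(\tau)>\rho/2$. Also $\lambda(-\rho/\sqrt2)>\rho/\sqrt2$ because $a>0$. Therefore

$$
F(-\rho/\sqrt2)\le\alpha^*(\rho)\le e^{-\rho^2/4}.
$$

In particular, $\log\alpha^*(\rho)\sim-\rho^2/4$ as $\rho\to\infty$.

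## 4. Existence of Nash equilibrium with dependent rows

We replace independence by the following condition.

**Assumption 4.1.** For each $i\in I$ and each $c\in\mathbb R^{K_i}$, the covariance matrix of $(A^i)^Tc$ has non-negative entries.

Under Assumption 2.2, independent rows have this property. So do independent columns, whatever the correlations within each column. It also holds if $\operatorname{Cov}(A_{kj},A_{k'l})=\Omega_{kk'}\Sigma_{jl}$, where $\Omega$ and $\Sigma$ are positive definite and $\Sigma$ has non-negative entries.

The function $\lambda$ decreases from $\infty$ to $0$. For $\rho>0$ we can thus define

$$
\hat\alpha(\rho)=F(\theta),\qquad\text{where }\lambda(\theta)=\rho/2.
$$

From $a(\theta)>0$ and (3.9), we get $F(-\rho/2)<\hat\alpha(\rho)\le e^{-\rho^2/8}$.

The next lemma is the variance inequality of [4], with the mean of the gradient retained. The Appendix recalls its proof.

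**Lemma 4.2.** *Let $\nu$ be the standard normal law on $\mathbb R^N$ conditioned on a convex polyhedron with non-empty interior. For every polynomial $\varphi$,*

$$
\operatorname{Var}_\nu\varphi\le\tfrac12\,\mathbb E_\nu\|\nabla\varphi\|^2+\tfrac12\,\|\mathbb E_\nu\nabla\varphi\|^2 .
$$

**Lemma 4.3.** *Let Assumptions 2.2 and 4.1 hold with $\rho>0$. If $\hat\alpha(\rho)\le\alpha<1$, then $T_\alpha$ is convex.*

**Proof.** We may assume that $T_\alpha$ is non-empty. By (2.1) and the triangle inequality, $\mu_k^Te^y\ge\rho\,\sigma_k(y)$. Hence $\mathbb P\{(Ae^y)_k\le0\}\le F(-\rho)<\alpha$ for all $y$ and $k$. It follows that $b>0$.

The function $H(y)=-\log p(e^y)$ is smooth. The probability $p(e^{y-h\mathbf 1})=\mathbb P\{Ae^y\le e^hb\}$ has a positive derivative in $h$. It tends to $1$ as $h\to\infty$, and to a limit below $\alpha$ as $h\to-\infty$. We can therefore use Lemma 3.2 with $v=-\mathbf 1$. It suffices to fix $x=e^y$ with $p(x)=\alpha$ and a direction $d$, and to prove that

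$$
\ell(\varepsilon)=\log p(e^{y+\varepsilon d})
$$

satisfies $\ell''(0)\le0$.

*Step 1: a representation.* Let $C_{jl}$ be the symmetric part of the cross-covariance matrix of columns $j$ and $l$ of $A$. By Assumption 4.1, each $C_{jl}$ is positive semidefinite. Let $B$ be the $K\times Km^2$ matrix with blocks $\sqrt{x_jx_l}\,C_{jl}^{1/2}$. Let $\Lambda$ be the diagonal matrix of order $Km^2$ which equals $(d_j+d_l)/2$ on block $(j,l)$.

The covariance matrix of $Ae^{y+\varepsilon d}$ is $Be^{2\varepsilon\Lambda}B^T$. In particular, $B$ has rank $K$. So the mean $M(\varepsilon)$ of $Ae^{y+\varepsilon d}$ equals $B\xi(\varepsilon)$ for a smooth curve $\xi$. Therefore

$$
\ell(\varepsilon)=\log\int_{\{Bz\le b\}}e^{-U(\varepsilon,z)}\,dz-\varepsilon\operatorname{tr}\Lambda+\text{const},
\qquad U=\tfrac12\big\|e^{-\varepsilon\Lambda}(z-\xi(\varepsilon))\big\|^2 .
$$

*Step 2: the second derivative.* Put $g=z-\xi(0)$. Let $\nu$ be the standard normal law conditioned on $\Pi=\{g\mid Bg\le b-M(0)\}$, and let $\bar g$ be its mean. At $\varepsilon=0$ we have $\ell''=\operatorname{Var}_\nu U'-\mathbb E_\nu U''$, where

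$$
U'=-g^T\Lambda g-g^T\xi',\qquad U''=2\|\Lambda g\|^2+4g^T\Lambda\xi'+\|\xi'\|^2-g^T\xi''.
$$

Lemma 4.2 gives

$$
\operatorname{Var}_\nu U'\le2\,\mathbb E_\nu\|\Lambda g\|^2+2\|\Lambda\bar g\|^2+4\bar g^T\Lambda\xi'+\|\xi'\|^2 .
$$

Hence

$$
\ell''(0)\le2\|\Lambda\bar g\|^2+\bar g^T\xi''.\tag{4.1}
$$

*Step 3: the vector $\bar g$.* Let $c\ge0$ be the gradient of $\log\mathbb P\{Ax\le b\}$ with respect to $b$. For a standard normal vector $Z$ and a fixed vector $\omega$,

$$
\mathbb P\{Z+\omega\in\Pi\}=\mathbb P\{Ax\le b-B\omega\}.
$$

Differentiating the logarithms of both sides at $\omega=0$ gives $\bar g=-B^Tc$.

Next, let $t=F^{-1}(\alpha)\ge\theta$, so that $\mathbb P\{Z\in\Pi\}=F(t)$. For every unit vector $\omega$,

$$
F(t)\,(t+\omega^T\bar g)=\mathbb E\big[(t+\omega^TZ)1_{\{Z\in\Pi\}}\big]\le\mathbb E\,(t+\omega^TZ)_+=tF(t)+F'(t).
$$

Thus $\|\bar g\|\le\lambda(t)\le\rho/2$.

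*Step 4: comparison of the two terms in (4.1).* Put $W_j=x_j(A^Tc)_j$ and $W=\sum_jW_j$, and write $\operatorname{sd}$ for standard deviation. Then $\operatorname{Cov}(W_j,W_l)=x_jx_l\,c^TC_{jl}c\ge0$ and $\operatorname{sd}(W)=\|B^Tc\|\le\rho/2$. Hence

$$
2\|\Lambda\bar g\|^2=2\sum_{j,l}\Big(\frac{d_j+d_l}{2}\Big)^2\operatorname{Cov}(W_j,W_l)
\le2\sum_jd_j^2\operatorname{Cov}(W_j,W)\le\rho\sum_jd_j^2\operatorname{sd}(W_j).
$$

Since $c\ge0$, (2.1) and the triangle inequality give $\rho\operatorname{sd}(W_j)\le\mathbb EW_j$. Finally,

$$
\bar g^T\xi''=-c^TM''(0)=-\sum_jd_j^2\,\mathbb EW_j.
$$

So the right side of (4.1) is non-positive. □

**Theorem 4.4.** *Consider an $n$-player game such that*

1. *Assumptions 2.1, 2.2 and 4.1 hold, with $\rho_i>0$ for each $i\in I$,*
2. *$\alpha_i\ge\hat\alpha(\rho_i)$ for each $i\in I$, which is the case if $\alpha_i\ge e^{-\rho_i^2/8}$.*

*Then the game has a Nash equilibrium.*

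**Proof.** Repeat the proof of Theorem 3.7 with Lemma 4.3 in place of Lemma 3.6. □

**Remark 4.5.** The games of Theorem 3.8 satisfy Assumption 4.1. By Remark 3.9, the constant $1/8$ in Theorem 4.4 cannot be replaced by a constant larger than $1/4$. We leave open the exact threshold for dependent rows.

## Appendix. Proofs of Lemmas 3.1, 3.2 and 4.2

**Proof of Lemma 3.1.** Let $g=1/a$. Then $g'=-V/a^2=1-tg-g^2$, and $-1<g'<0$ by (3.1). We must show that $g''\ge0$. Two more differentiations give

$$
g'''+(t+2g)g''=-2g'(1+g')>0 .
$$

So $g''e^{\Gamma}$ is increasing, where $\Gamma$ is a primitive of $t+2g$. Suppose that $g''(t_0)<0$. Then $g''<0$ on $(-\infty,t_0]$, and on this half-line $(t+g)'\ge1+g'(t_0)>0$. Hence $t+g(t)\to-\infty$ as $t\to-\infty$. This is impossible, because $g>0$ and $g\cdot(t+g)=1-g'>0$. □

**Proof of Lemma 3.2.** For each $s$ there is a unique $h(s)\in\mathbb R$ with $H(s+h(s)v)=\zeta$, and $\{H\le\zeta\}=\{h\le0\}$. By the implicit function theorem, $h$ is of class $C^2$. Differentiate the defining identity twice in a direction $d$, and put $\tilde d=d+h'v$. At the point $s+h(s)v$, we obtain

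$$
\tilde d^{\,T}\nabla H=0,\qquad \tilde d^{\,T}\nabla^2H\,\tilde d+(v^T\nabla H)\,h''=0 .
$$

Thus $h''\ge0$. So $h$ is convex, and so is the set $\{h\le0\}$. □

**Proof of Lemma 4.2.** Write the polyhedron as $\bigcap_k\{l_k\ge0\}$ with non-constant affine functions $l_k$. Its indicator is the almost everywhere limit of the smooth log-concave functions $\prod_kF(l_k/\varepsilon)$ as $\varepsilon\downarrow0$. By dominated convergence, it suffices to treat a probability density $e^{-\Theta}$ with $\Theta$ smooth and $\nabla^2\Theta\succeq\mathrm{Id}$.

Let $L\chi=\Delta\chi-\nabla\Theta^T\nabla\chi$ for $\chi\in C_c^\infty(\mathbb R^N)$, and let subscripts denote partial derivatives. We use three standard facts.

- (a) $\operatorname{Var}\chi\le\mathbb E\|\nabla\chi\|^2$ for all such $\chi$ [2].
- (b) $\mathbb E(L\chi)^2=\sum_j\mathbb E\|\nabla\chi_j\|^2+\mathbb E[\nabla\chi^T\nabla^2\Theta\,\nabla\chi]$, by integration by parts.
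- (c) The functions $L\chi$ are dense in the mean-zero subspace of $L^2(e^{-\Theta})$ [4].

Integration by parts, together with (b) and with (a) applied to each $\chi_j$, gives

$$
\begin{aligned}
-2\,\mathbb E[\varphi L\chi]-\mathbb E(L\chi)^2
&\le\sum_j\Big(2\operatorname{Cov}(\varphi_j,\chi_j)-2\operatorname{Var}\chi_j+2\,\mathbb E\varphi_j\,\mathbb E\chi_j-(\mathbb E\chi_j)^2\Big)\\
&\le\sum_j\Big(\tfrac12\operatorname{Var}\varphi_j+(\mathbb E\varphi_j)^2\Big)
=\tfrac12\,\mathbb E\|\nabla\varphi\|^2+\tfrac12\,\|\mathbb E\nabla\varphi\|^2 .
\end{aligned}
$$

By (c), the supremum of the left side over $\chi$ is $\operatorname{Var}\varphi$. □
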